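# Closed-Loop Advertising Strategies in the Lanchester Duopoly: Existence under Discounting, and Selection for Nearly Equal Firms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a saturated market with two firms, the targeted and nontargeted advertising models both reduce to the Lanchester duopoly. Case solved its stationary closed-loop equations at a zero discount rate, up to two free constants. This work studies its Markov perfect equilibria in Lipschitz strategies, with no smallness assumption on advertising. On an infinite horizon without sales decay, equilibria exist for every positive discount rate and every pair of firms, and they form a two-parameter continuum. On a finite horizon there is at most one equilibrium. For firms of equal or sufficiently close strength, it exists for every horizon, discount rate and common decay rate, although the Hamilton–Jacobi system is elliptic, and it converges as the horizon grows. For such firms, without discounting or decay, the limit determines Case's constants algebraically. Equal firms then spend about 15.59% of gross profit on advertising, against 25% under open-loop play.

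## 1. Introduction

A firm that tracks its customers continuously can revise its advertising whenever its market share moves, and it must expect its rival to do the same. The appropriate solution is then a *Markov perfect* equilibrium: a pair of closed-loop rules that are best responses to each other from every date and every state.

Fletcher and Howell [9] sought closed-loop equilibria for finite-horizon models with targeting and sales decay. With two firms, no decay and no uncommitted consumers, their models become the Lanchester duopoly of Kimball [13] and Case [5]. A theory of Markov perfect play in those models must therefore cover this game, and even here the basic questions have remained unsettled.

Case [5] observed that at a zero discount rate the stationary equations are algebraic, with two undetermined constants. His solution underlies the empirical studies [6] and [8]. Positive discount rates were treated numerically by Jarrar, Martín-Herrán and Zaccour [12] (see also [7]), and finite horizons by Wang and Wu [17]. Sorger [15] obtained explicit equilibria by changing the dynamics. The strategies of Fruchter and Kalish [10], adapted in [9], depend on the initial state and so are not Markov strategies. Remark 5.3 shows that those of [9] need not form a Nash equilibrium.

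The difficulty is that the firms push the state in opposite directions. Bressan and Shen [4] showed that such a conflict makes the Hamilton–Jacobi system non-hyperbolic and its Cauchy problem ill-posed. The Cauchy–Kovalevskaya theorem covers only short horizons. On an infinite horizon, Bressan and Priuli [3] analyzed additive dynamics with nearly linear costs and found cases with infinitely many solutions. Continua of Markov equilibria also occur in other models [16].

We prove the following for strategies that are Lipschitz in the state.

- Without decay, the discounted infinite-horizon game has a two-parameter continuum of equilibria, for all values of the remaining parameters (Theorem 3.2).
- The finite-horizon game has at most one equilibrium (Theorem 4.1).
- If the firms' strengths are sufficiently close, this equilibrium exists for all horizons, discount rates and decay rates, and converges as the horizon grows (Theorem 4.2).
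- For such firms, without discounting or decay, the limit is an explicit member of Case's family (Theorem 5.1).

Table 1 places these results among related works.

**Table 1.** Comparison with related works.

| | [5] | [15] | [10] | [12] | [9] | This work |
|---|---|---|---|---|---|---|
| Lanchester dynamics | Yes | Modified | Yes | Yes | Yes | Yes |
| Positive discount rate | No | Yes | Yes | Yes | Yes | Yes |
| Horizon | Infinite | Both | Infinite | Infinite | Finite | Both |
| Markov strategies | Explicit | Explicit | No | Numerical | No | Existence as above |

## 2. The Duopoly Advertising Model

Let $x_k$ be the share of firm $k$, $u_k\ge0$ its effort and $\rho_k>0$ its effectiveness. With a common constant decay rate $c\ge0$, the nontargeted duopoly of [9] is
$$\dot x_k=\rho_ku_k-x_k(c+\rho_1u_1+\rho_2u_2).$$
Put $\alpha_k=\rho_ku_k$, $x=(1+x_1-x_2)/2$ and $y=1-x$. Then $x\in[0,1]$ and
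$$\dot x=\alpha_1y-\alpha_2x+d,\qquad d=c\left(\tfrac12-x\right).\tag{2.1}$$
The firms earn $Q_1x-u_1^2$ and $Q_2y-u_2^2$, discounted at rate $r\ge0$. Call $\kappa_k=Q_k\rho_k^2/2>0$ the *strength* of firm $k$. After division by $Q_k$, the objectives are
$$\int_0^Te^{-rt}\Big(x-\frac{\alpha_1^2}{2\kappa_1}\Big)dt,\qquad \int_0^Te^{-rt}\Big(y-\frac{\alpha_2^2}{2\kappa_2}\Big)dt.\tag{2.2}$$

**Remark 2.1.** If $c=0$ and $x_1+x_2=1$, then $x=x_1$ and this is the classical Lanchester duopoly. The targeted model of [9] reduces to it as well, since effort aimed at an empty market potential is wasted. With uncommitted consumers and decay, (2.2) rewards each firm for its lead over the other, as in a political campaign. Strategies are then taken to depend on the lead alone.

### 2.1. Nash Equilibrium

A *strategy* is a continuous function $\alpha_k(t,x)\ge0$ that is Lipschitz in $x$, uniformly in $t$. If $T=\infty$, we take $r>0$ and require strategies to be independent of $t$. An *equilibrium* is a pair of strategies such that, from every $(t,x)$, neither firm gains by switching to a locally bounded measurable nonnegative control.

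Let $\tau=T-t$, let $V_k$ be the current values, and set
$$W=\Big(V_1,\ \int_0^\tau e^{-rs}ds-V_2\Big),\qquad P=(p,q)=W_x,\qquad k_1=\kappa_1y^2,\qquad k_2=\kappa_2x^2 .$$
The Hamilton–Jacobi system and the maximizing controls are
$$W_\tau+rW=(x,x)+H(x,P),\qquad \alpha_1=\kappa_1yp,\quad\alpha_2=\kappa_2xq,\tag{2.3}$$
where
$$H_1=\tfrac12k_1p^2-k_2pq+dp,\qquad H_2=k_1pq-\tfrac12k_2q^2+dq .$$
Differentiation in $x$ gives
$$P_\tau+rP=(1,1)+\partial_x\big[H(x,P)\big].\tag{2.4}$$
The state moves with velocity $f=k_1p-k_2q+d$, and
$$\Lambda=\frac{\partial H}{\partial P}=\begin{pmatrix}f&-k_2p\\k_1q&f\end{pmatrix}$$
has eigenvalues $f\pm i\sqrt{k_1k_2pq}$. The system is therefore elliptic where $0<x<1$ and $p,q>0$.

**Lemma 2.2.**

*(a) Let $P\ge0$ be a $C^1$ solution of (2.4) for $x\in[0,1]$. Assume that $P=0$ at $\tau=0$ if $T<\infty$, and that $P_\tau=0$ if $T=\infty$. Then the controls in (2.3) form an equilibrium.*

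*(b) In any equilibrium, (2.3) holds almost everywhere. If $T<\infty$, then $W$ is Lipschitz and $\tau/C\le p,q\le C\tau$ for some $C$. If $T=\infty$, then $W_1$ is locally Lipschitz on $[0,1)$, $W_2$ is locally Lipschitz on $(0,1]$, and $p,q\ge1/C$.*

*Proof.* (a) Define $W_k=\int_0^\tau e^{-r(\tau-s)}(x+H_k)\,ds$, or $W_k=(x+H_k)/r$ if $T=\infty$. Then $W_x=P$ and (2.3) holds. Differentiating $e^{-rt}V_k$ along a path shows that a deviation $\tilde\alpha_k$ earns $V_k$ minus the discounted integral of $(\tilde\alpha_k-\alpha_k)^2/(2\kappa_k)$.

(b) Let $x<x'$, and let firm 1 use from both states the control path that is optimal from one of them. After time $s$, the gap between the trajectories lies between $e^{-Ls}(x'-x)$ and $e^{Ls}(x'-x)$, where $L$ is a Lipschitz constant of the dynamics. The two choices of control path give
$$\int_0^\tau e^{-(r+L)s}ds\le\frac{V_1(x')-V_1(x)}{x'-x}\le\int_0^\tau e^{Ls}ds .$$
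If $T<\infty$, Lipschitz continuity in time follows by moving along equilibrium paths. If $T=\infty$, firm 1 can raise $x$ at unit speed and bounded cost on compact subsets of $[0,1)$, which gives the local upper bound. Firm 2 is treated in the same way.

At a point of differentiability, dynamic programming shows that each equilibrium control maximizes its firm's Hamiltonian and that the Bellman equations hold. This is (2.3). ∎

## 3. The Infinite-Horizon Game

### 3.1. Nash Equilibrium

**Lemma 3.1.** *Let $T=\infty$, $r>0$ and $c\ge0$. The equilibria correspond one-to-one to the solutions of*
$$\frac d{dx}H(x,P)=rP-(1,1)\tag{3.1}$$
*with $p,q>0$ on $[0,1]$. They are real-analytic, and $P(1/2)$ parametrizes them by an open, possibly empty, subset of $\mathbb R^2$.*

*Proof.* In an equilibrium, $p=\alpha_1/(\kappa_1y)$ is locally Lipschitz on $[0,1)$. Moreover
$$rW_1-x=p\left(\tfrac12\alpha_1y-\alpha_2x+d\right).$$
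The last factor is Lipschitz, and it is negative at $x=1$ because $q\ge1/C$. Hence $p$ is bounded near $1$, and then Lipschitz there. The same holds for $q$ near $0$, so (3.1) is satisfied.

For positive $p,q$ we have $\det\Lambda=f^2+k_1k_2pq>0$ on all of $[0,1]$, since $f(0)>0>f(1)$. Thus (3.1) is a regular analytic differential equation, which gives analyticity and openness. The converse is Lemma 2.2(a). ∎

It remains to find a solution that stays positive and finite up to both endpoints.

**Theorem 3.2.** *Let $T=\infty$ and $c=0$. For all $r,\kappa_1,\kappa_2>0$ there is an equilibrium in which every trajectory converges to*
$$x_*=\frac{\sqrt{\kappa_1}}{\sqrt{\kappa_1}+\sqrt{\kappa_2}} .$$
*Consequently, the equilibria are parametrized by a nonempty open subset of $\mathbb R^2$.*

*Proof.* **Step 1: customer flows.** Put
$$U=(a,b)=(k_1p,k_2q),\qquad F(U)=\left(\tfrac12a^2-ab,\ ab-\tfrac12b^2\right)=(k_1H_1,k_2H_2).$$
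With $k=(k_1,k_2)$, equation (3.1) becomes
$$F(U)'=rU-k+DF(U),\qquad D=\operatorname{diag}(-2/y,\ 2/x).\tag{3.2}$$
Direct expansion gives
$$F_1+F_2=\tfrac12(a^2-b^2),\qquad F_1^2+F_1F_2+F_2^2=\tfrac14(a^2-ab+b^2)^2.\tag{3.3}$$
If $U_0=(a_0,b_0)$ and $U-U_0=(s_1,s_2)$, it also gives
$$\langle F(U)-F(U_0),U-U_0\rangle=\tfrac12(a-b+a_0-b_0)(s_1^2-s_1s_2+s_2^2).\tag{3.4}$$
The sign in (3.4) will let us discard the term containing $r$, however large $r$ is.

**Step 2: a comparison profile.** Consider the scalar equation
$$(k_1-k_2)\theta'=\Big(\kappa_1y+\kappa_2x+\frac{\kappa_1\kappa_2xy}{k_1+k_2}\Big)\theta+r-\frac1\theta .\tag{3.5}$$
The function $k_1-k_2$ has negative derivative and vanishes at $x_*$. The right side has positive derivative in $\theta$, and at $x_*$ it has a unique positive zero $\theta_*$.

The Briot–Bouquet theorem [11] states that $s\,dv/ds=G(s,v)$, with $G$ analytic and $G(0,0)=0$, has a unique analytic solution with $v(0)=0$, provided $G_v(0,0)$ is not a positive integer. Here that number is negative. So (3.5) has an analytic solution with $\theta(x_*)=\theta_*$.

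The function $\omega=x\theta$ satisfies
$$\frac{k_1-k_2}{x}\,\omega'=w\omega+r-\frac x\omega,\qquad w=\kappa_1y\Big(\frac1{x^2}+\frac{\kappa_2}{k_1+k_2}\Big).$$
We have $w'<0$, because $(y/x^2)'<-1/x^2$ and
$$\Big(\frac{\kappa_2y}{k_1+k_2}\Big)'=\kappa_2\frac{k_1-k_2-2\kappa_2xy}{(k_1+k_2)^2}\le\frac{\kappa_2}{k_1+k_2}\le\frac1{x^2}.$$
Differentiating the equation for $\omega$ gives
$$\frac{k_1-k_2}{x}\,\omega''+\Big[\Big(\frac{k_1-k_2}{x}\Big)'-w-\frac x{\omega^2}\Big]\omega'=w'\omega-\frac1\omega<0 .$$
At $x_*$ this forces $\omega'>0$. At a nearest zero of $\omega'$ to the right of $x_*$ it would force $\omega''>0$, and at a nearest zero to the left it would force $\omega''<0$. Both are impossible, so $(x\theta)'>0$.

Equation (3.5) is unchanged when $x,\kappa_1$ are exchanged with $y,\kappa_2$. Hence $(y\theta)'<0$ as well. That is,
$$\mu_1=\frac1y-\frac{\theta'}\theta>0,\qquad\mu_2=\frac1x+\frac{\theta'}\theta>0 .$$
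These bounds show that $\theta$ extends as a positive solution to $(0,1)$.

Put $U_0=\theta k$ and define its residual by
$$J=F(U_0)'-DF(U_0)-rU_0+k .$$
With $G=\big(\tfrac12(k_1-k_2)\theta^2\big)'-r\theta+1$, one finds
$$J_1=k_1G-a_0b_0\mu_2,\qquad J_2=k_2G-a_0b_0\mu_1 .$$
Since $\mu_1+\mu_2=1/(xy)$, equation (3.5) says exactly that $J_1+J_2=0$. Therefore
$$J_1=-J_2=\frac{a_0b_0}{a_0+b_0}(a_0\mu_1-b_0\mu_2).$$
For $\Gamma=\frac12(b_0^2-a_0^2)$ we obtain
$$\sqrt2\,|J|<2a_0^2\mu_1+2a_0b_0\mu_2\le2a_0^2\mu_1+(a_0^2+b_0^2)\mu_2=\Gamma'-\frac{2\Gamma}x.\tag{3.6}$$

**Step 3: the equilibrium.** Solve (3.1) with $p(x_*)=q(x_*)=\theta_*$, and set $\Delta=F(U)-F(U_0)$. Then
$$\Delta'=r(U-U_0)+D\Delta-J,\qquad \tfrac12(b^2-a^2)=\Gamma-\Delta_1-\Delta_2 .$$
At $x_*$ we have $\Gamma'>0$ and $(\Delta_1+\Delta_2)'=0$. Hence $0<a<b$ on some maximal interval $(x_*,\bar x)$, with $\bar x\le1$.

On this interval, (3.4) gives $|\Delta|'\le2|\Delta|/x+|J|$ almost everywhere. By (3.6), the function $(\Gamma-\sqrt2|\Delta|)/x^2$ increases strictly from zero. So $b^2-a^2$ is bounded away from zero near $\bar x$.

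By (3.3), $|F|$ is comparable to $|U|^2$. By (3.2), $|F|'\le r|U|+|k|+2|F|/x$. Thus $U$ is bounded, and $q$ and $b-a/2$ lie between positive constants near $\bar x$. The function $N=-H_1=p(b-a/2)$ solves
$$N'=1-\frac{rN}{b-a/2}.$$
So $N$, and hence $p$, also lies between positive constants there.

The solution therefore extends to $\bar x$ with $p,q>0$ and $a<b$, which forces $\bar x=1$. Exchanging the firms treats $[0,x_*]$. Finally, $f=a-b$ has the sign of $x_*-x$, so every trajectory converges to $x_*$. ∎

### 3.2. Analysis of Long-Run Profits

For $r=c=0$, equation (3.1) integrates to Case's equations
$$H_1=g_1-x,\qquad H_2=1-g_2-x,\tag{3.7}$$
where $g_k$ is the long-run profit rate of firm $k$ in units of $Q_k$. A small discount rate does not remove the freedom in these constants.

**Proposition 3.3.** *Let $c=0$, $g_1,g_2>0$ and $g_1+g_2<1$. For small $r>0$ there are infinite-horizon equilibria with $rV_k\to g_k$ uniformly as $r\to0$.*

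*Proof.* The map $F$ is homogeneous and has Jacobian $a^2-ab+b^2$. It takes the open positive quadrant diffeomorphically onto the complement of $\{F_1\ge0\ge F_2\}$. For $0<x<1$, that complement contains $\big(k_1(g_1-x),\,k_2(1-g_2-x)\big)$. So (3.7) has a unique positive solution on $(0,1)$.

As $x\to0$, we have $a\to\sqrt{2\kappa_1g_1}$ and $b\to0$. Hence $p$ and $q=H_2/(a-b/2)$ have positive limits. The same holds as $x\to1$. Now use continuous dependence on $r$ in (3.1), together with $rW_k=x+H_k$. ∎

## 4. The Finite-Horizon Game

### 4.1. Uniqueness of Nash Equilibrium

**Theorem 4.1.** *For $T<\infty$, $r,c\ge0$ and $\kappa_1,\kappa_2>0$, there is at most one equilibrium.*

*Proof.* Given two equilibria, put $Z=e^{r\tau}(W-\widetilde W)$. Since $H$ is quadratic in $P$, we have $Z_\tau=\bar\Lambda Z_x$ almost everywhere. Here $\bar\Lambda$ is evaluated at the midpoint $(\bar p,\bar q)$ of the two gradients.

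In the coordinates $X=\frac12+e^{-c\tau}(x-\frac12)$ and $\sigma=\tau^2/2$, this reads
$$Z_\sigma=\frac{e^{-c\tau}}{\tau}(\bar\Lambda-dI)Z_X .$$
Consequently
$$\det(Z_X,Z_\sigma)=\frac{e^{-c\tau}}\tau\big(k_1\bar q\,Z_{1,X}^2+k_2\bar p\,Z_{2,X}^2\big).$$
Extend $Z$ by zero to $\sigma<0$, $0<X<1$. By Lemma 2.2(b), the extension is locally Lipschitz. On each relatively compact subdomain it satisfies $|\nabla Z|^2\le K\det\nabla Z$ for some $K$.

By the Stoïlow factorization [1, §5.5], such a planar map is a holomorphic function composed with a homeomorphism. Since $Z$ vanishes on an open set, it vanishes identically. The strategies agree by (2.3) and continuity. ∎

### 4.2. Existence of Nash Equilibrium

From now on $\zeta=2x-1$ is a complex variable, and $\mathbb D=\{|\zeta|<1\}$.

**Theorem 4.2.** *There is an absolute constant $\delta>0$ with the following property. Let $|\kappa_2/\kappa_1-1|\le\delta$ and $r,c\ge0$. Then (2.4) has a solution for all $\tau\ge0$ which vanishes at $\tau=0$, is holomorphic in $\mathbb D$ and $C^1$ on $\overline{\mathbb D}$, and is positive for $\tau>0$ and $x\in[0,1]$. Hence the game has exactly one equilibrium for every finite $T$.*

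*As $\tau\to\infty$, $P$ converges exponentially in $C^1(\overline{\mathbb D})$ to a solution of (3.1) that is positive on $[0,1]$. If $r>0$, this limit is an infinite-horizon equilibrium.*

Rescaling time, we may assume $\kappa_1=1$. We begin with equal firms, for which we trap the Taylor coefficients of $P$ in an explicit invariant box. Trapping regions of this kind were used for the Navier–Stokes equations by Mattingly and Sinai [14].

**Lemma 4.3.** *Let $\kappa_1=\kappa_2=1$. There is an absolute constant $R>1$ such that, for all $r,c\ge0$, equation (2.4) has a solution for $\tau\ge0$ that is holomorphic in $|\zeta|<R$ and real for real $\zeta$. It satisfies $q(\tau,\zeta)=p(\tau,-\zeta)$ and*
$$|p-\varphi(1-\lambda\zeta)|\le\varphi/6,\qquad0\le\lambda\le0.225,\tag{4.1}$$
*where $\lambda=\lambda(\tau)$, $\varphi(\tau)=p(\tau,0)$, and*
$$\dot\varphi=1-(r+c)\varphi-\tfrac12(3+\lambda)\varphi^2,\qquad\varphi(0)=0.\tag{4.2}$$

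*Proof.* **Step 1: the coefficient equations.** Under the stated symmetry, (2.4) reduces to
$$p_\tau+rp=1+\partial_\zeta\big(\mathcal B(p)-c\zeta p\big),$$
$$\mathcal B(p)=\tfrac14(1-\zeta)^2p(\zeta)^2-\tfrac12(1+\zeta)^2p(\zeta)p(-\zeta).$$
First solve this among polynomials of degree less than $L$, where $L\ge5$, by discarding higher powers. Write
$$p=\varphi\Big(1-\lambda\zeta+\lambda\sum_{m=3}^Lz_m\zeta^{m-1}\Big),$$
and set all other $z_m$ to zero. Define three sums of $z_iz_j$ over ordered pairs with $i+j=N$:

- $E_N$, over $i$ and $j$ even;
- $O_N$, over $i$ and $j$ odd;
- $M_N$, over $i$ even and $j$ odd.

Expansion gives
$$\mathcal B(p)=\varphi^2\Big(-\frac14-\frac{3+\lambda}2\zeta-\frac{\lambda\nu}2\zeta^2+\lambda\sum_{m\ge3}\beta_m\zeta^m\Big),\qquad\nu=\frac1{2\lambda}-2-\frac32\lambda+z_3 .$$
For even $m$,
$$\begin{aligned}\beta_m={}&-(1+\tfrac32\lambda)z_m-\tfrac12z_{m+1}-(\tfrac12-\lambda)z_{m-1}-\tfrac32\lambda z_{m-2}\\&+\lambda\big[\tfrac34(E_m+E_{m+2})-M_{m+1}-\tfrac14(O_m+O_{m+2})\big]+\tfrac34\lambda\,\mathbf 1_{m=4}.\end{aligned}$$
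For odd $m$,
$$\begin{aligned}\beta_m={}&-(3+\tfrac12\lambda)z_m+\tfrac12z_{m+1}+(\tfrac12-\lambda)z_{m-1}-\tfrac12\lambda z_{m-2}\\&+\lambda\big[\tfrac12E_{m+1}+\tfrac12(M_m+M_{m+2})-\tfrac32O_{m+1}\big]-\tfrac12(1-\lambda)\mathbf 1_{m=3}.\end{aligned}$$
Comparing coefficients yields (4.2) and
$$\frac{\dot\lambda}\lambda=\varphi\nu-c-\frac1\varphi+\frac{3+\lambda}2\varphi,\tag{4.3}$$
$$\dot z_m=m\varphi G_m-(m-2)cz_m,\qquad G_m=\beta_m-\frac{\nu z_m}m .\tag{4.4}$$

**Step 2: the box.** Let $A=2.88$ and $B=1.17$. Put $\gamma_m=A/m^2$ for even $m$ and $\gamma_m=B/m^2$ for odd $m$. Thus $\gamma_3=0.13$, $\gamma_4=0.18$ and $\gamma_5=0.0468$. We claim that for all $\tau>0$,
$$0<\lambda\le0.225,\qquad z_3\le0,\qquad z_4\ge-0.005,\qquad|z_m|\le\gamma_mR^{-m}.\tag{4.5}$$

Induction on powers of $\tau$ shows that the coefficient of $\zeta^{m-1}$ in $p$ is $O(\tau^{2m-1})$. The first terms give $\varphi\sim\tau$, $\lambda\sim\tau^2/6$ and $z_3\sim-3\tau^2/10$. So (4.5) holds strictly for small $\tau>0$.

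While (4.5) holds, equations (4.2) and (4.3) prevent $\varphi$ and $\lambda$ from reaching zero. Also $\varphi^2\le2/3$, and
$$\nu\ge\frac1{2\lambda}-2.13-\frac32\lambda\ge-\frac14 .$$
On the face $\lambda=0.225$, equation (4.3) gives
$$\dot\lambda/\lambda\le\varphi\Big(\frac1{2\lambda}-2-\lambda\Big)<0 .$$

The term containing $c$ in (4.4) never points outward. It therefore suffices to check the sign of $G_m$ on the other faces. We do this for $R=1$, with margins independent of $m$ and $\lambda$.

**Step 3: the faces with $m=3,4$.** Inserting the bounds on $\nu,z_3,z_4,z_5$ gives the following. The middle two lines use the arithmetic–geometric mean inequality.
$$\begin{aligned}
z_3&=0:&G_3&\le0.09-0.3875<0,\\
z_3&=-0.13:&G_3&\ge0.13\Big(2.29+\frac1{6\lambda}\Big)+\frac\lambda2-0.5025>0.003,\\
z_4&=-0.005:&G_4&\ge\frac{0.005}{8\lambda}+0.745\lambda-0.0234>0.019,\\
z_4&=0.18:&G_4&\le0.00425+0.4175\lambda-\frac{0.0225}\lambda<-0.001 .
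\end{aligned}$$

**Step 4: convolution bounds.** Let $S^E_N,S^M_N,S^O_N$ be the sums of $(N/(ij))^2$ over the pairs $i,j\ge3$ defining $E_N,M_N,O_N$. For $i+j=N$,
$$\Big(\frac N{ij}\Big)^2=\frac1{i^2}+\frac1{j^2}+\frac2N\Big(\frac1i+\frac1j\Big).$$
Completing the sums of squares to infinite series adds at least $1/N$. The harmonic sums are bounded by integrals, by convexity and the midpoint rule. Each nonempty sum is therefore at most
$$S_\infty+\frac{2\log(N/\iota-1)-1}N\le S_\infty+\frac3{8\iota}.$$
Here $(S_\infty,\iota)$ equals $(\frac{\pi^2}{12}-\frac12,\,3)$, $(\frac{\pi^2}6-\frac54,\,\frac52)$ and $(\frac{\pi^2}4-2,\,2)$, respectively. The last step uses
$$\max_{s>1}\big(2\log(s-1)-\tfrac38s\big)=2\log\tfrac{16}3-\tfrac{19}8<1 .$$
Hence
$$S^E_N\le0.448,\qquad S^M_N\le0.545,\qquad S^O_N\le0.655 .$$
Direct summation also gives $S^E_6=0$, $S^E_8=0.25$, $S^E_{10}<0.348$ and $S^E_{12}<0.393$.

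**Step 5: the faces with $m\ge5$.** Bound every term of $\beta_m$ except the first using $|z_j|\le\gamma_j$. Divide the total by $\gamma_m$, add $1/(4m)$ to account for $\nu$, and call the result $\Omega_m$. We need
$$\Omega_m<1+\tfrac32\lambda\quad(m\text{ even}),\qquad\Omega_m<3+\tfrac12\lambda\quad(m\text{ odd}).$$
Both sides are affine in $\lambda$, so it is enough to check $\lambda=0$ and $\lambda=0.225$. Put $t_j=(1+j/m)^{-2}$, which is a convex function of $1/m$.

At $\lambda=0$, we have
$$\Omega_m=\frac B{2A}(t_1+t_{-1})+\frac1{4m}<0.5\quad(m\text{ even}),$$
$$\Omega_m=\frac A{2B}(t_1+t_{-1})+\frac1{4m}<2.83\quad(m\text{ odd}).$$

At $\lambda=0.225$ and odd $m$,
$$\Omega_m\le0.1125\,t_{-2}+0.677\,t_{-1}+1.847\,t_1+0.177(1+t_2)+\frac1{4m}.$$
The right side is below $3$ at $m=5$ and at $m=\infty$. By convexity it is below $3$ for all $m\ge5$, while the required bound is $3.1125$.

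At $\lambda=0.225$ and even $m$,
$$\begin{aligned}\Omega_m\le{}&0.3375\,t_{-2}+0.1118\,t_{-1}+0.3466\,t_1+0.0176(1+t_2)\\&+0.486\,(S^E_m+t_2S^E_{m+2})+\frac1{4m}.\end{aligned}$$
Using Step 4, with $S^E_N\le0.448$ for $N\ge14$, gives these bounds.

| $m$ | 6 | 8 | 10 | 12 | 14 | $\infty$ |
|---|---|---|---|---|---|---|
| Bound on $\Omega_m$ | 1.313 | 1.310 | 1.309 | 1.317 | 1.325 | 1.267 |

Convexity covers all $m\ge14$, and every entry is below the required $1.3375$.

**Step 6: conclusion.** For $R>1$, divide the inequality on a face $|z_m|=\gamma_mR^{-m}$ by $\gamma_mR^{-m}$. The terms opposing the damping are uniformly bounded, and they grow by a factor of at most $R^4$. The faces $z_3=0$ and $z_4=-0.005$ need no change. Since the margins are uniform, (4.5) is invariant for some absolute $R>1$.

Finally,
$$0.225\sum_{m\ge3}\gamma_m=0.225\Big[A\Big(\frac{\pi^2}{24}-\frac14\Big)+B\Big(\frac{\pi^2}8-1\Big)\Big]<\frac16 .$$
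So the polynomial solutions exist for all $\tau$ and satisfy (4.1) on $|\zeta|\le R$. Their time derivatives are uniformly bounded on smaller discs. A subsequence converges as $L\to\infty$ to the required solution. ∎

*Proof of Theorem 4.2.* Let $P^s$, $\varphi$ and $\lambda$ be given by Lemma 4.3. Let $\varphi_+$ be the positive root of $1-(r+c)s-\frac32s^2$. By (4.2), $\varphi\le\varphi_+$, and $\dot\varphi\ge\frac12$ whenever $\varphi\le\varphi_+/2$. Hence
$$\max_{[0,\tau]}\varphi\le2\varphi(\tau),\qquad\varphi(\tau)\ge\varphi_+/2\quad\text{for }\tau\ge\varphi_+ .\tag{4.6}$$

**Step 1: dissipation on the circle.** For $w=\sum w_j\zeta^j$ with values in $\mathbb C^2$, put
$$\|w\|^2=\sum|w_j|^2,\qquad[w]^2=\sum\frac{|w_j|^2}{j+1}.$$
The inner product $[\partial_\zeta v,w]$ equals the mean of $\bar\zeta\,v\cdot\bar w$ over the unit circle.

Write $H^0=H-dP$ and $\Lambda^0=\Lambda-dI$. On the circle, $x^2=\zeta X$ and $y^2=-\zeta Y$, where $X=|x|^2$ and $Y=|y|^2$. These satisfy $X+Y=1$ and $X-Y=\operatorname{Re}\zeta$. For equal firms,
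$$-\bar\zeta\Lambda^0=\begin{pmatrix}pY+qX&pX\\qY&pY+qX\end{pmatrix}.$$
At $P^s$, the estimate (4.1) shows that the least eigenvalue of its Hermitian part satisfies
$$\operatorname{Re}(pY+qX)-\tfrac12|pX+\bar qY|\ge\varphi\big(1+\lambda(\operatorname{Re}\zeta)^2-\tfrac16-0.7\big)\ge\frac\varphi8 .$$
Therefore
$$\operatorname{Re}\,[\partial_\zeta(\Lambda^0w),w]\le-\frac\varphi8\|w\|^2 .\tag{4.7}$$

**Step 2: nearly equal firms.** Let $\kappa_2=1+\varepsilon$ and $P=P^s+w$. Equation (2.4) becomes
$$w_\tau+rw+c\,\partial_\zeta(\zeta w)=2\partial_\zeta\big(\Lambda^0w+H^0(w)+\varepsilon\hat H(P^s+w)\big),\qquad w(0)=0 .$$
Here $H^0$ and $\Lambda^0=\Lambda^0(P^s)$ refer to equal firms, and $\hat H(P)=-x^2(pq,\frac12q^2)$. Again we first truncate to polynomials. Truncation is an orthogonal projection for all norms below, and the terms with $r$ and $c$ only decrease these norms.

For a small constant $\eta>0$, set
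$$\mathcal E^2=[w]^2+\eta[w''']^2,\qquad\mathcal D^2=\|w\|^2+\eta\|w'''\|^2 .$$
These are equivalent to $\sum(j+1)^5|w_j|^2$ and $\sum(j+1)^6|w_j|^2$. Below, $C$ denotes absolute constants.

By Cauchy's estimates, the first three derivatives of $\Lambda^0$ are at most $C\varphi$ on $\overline{\mathbb D}$. Apply (4.7) to $w'''$, and interpolate $w'$ and $w''$ between $w$ and $w'''$. The linear term then contributes at most $-\frac\varphi4\|w'''\|^2+C\varphi\|w\|^2$ to $\frac d{d\tau}[w''']^2$. It contributes at most $-\frac\varphi2\|w\|^2$ to $\frac d{d\tau}[w]^2$. Fix $\eta$ with $C\eta\le\frac14$.

We have $\sum(j+1)|w_j|\le C\mathcal E$. Young's convolution inequality, applied to the quadratic terms, now gives
$$\frac d{d\tau}\mathcal E^2\le-\frac\varphi4\mathcal D^2+C\mathcal E\mathcal D^2+C|\varepsilon|(\varphi+\mathcal E)(\varphi+\mathcal D)\mathcal D .$$
There are thus absolute constants $\varepsilon_0,C_0>0$ such that, while $\mathcal E\le\varepsilon_0\varphi$ and $|\varepsilon|\le\varepsilon_0$,
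$$\frac d{d\tau}\mathcal E^2\le-\frac\varphi8\mathcal D\big(\mathcal D-C_0|\varepsilon|\varphi\big).$$
The condition on $\mathcal E$ holds initially, because $w=O(\tau^3)$. Since $\mathcal D\ge\mathcal E$, the last inequality and (4.6) give $\mathcal E\le2C_0|\varepsilon|\varphi$. If $2C_0|\varepsilon|<\varepsilon_0$, this bound persists for all $\tau$.

Sets on which $\mathcal E$ is bounded are precompact in $C^1(\overline{\mathbb D})$, and each coefficient is equicontinuous in $\tau$. So a subsequence of the truncations converges to a global solution with $|P-P^s|\le C|\varepsilon|\varphi$.

Choose $\delta$ so small that $P>0$ for $x\in[0,1]$ and $\tau>0$, and that (4.7) holds with $\varphi/10$ for the perturbed matrix $\Lambda^0(P)$. Lemma 2.2(a) and Theorem 4.1 then give exactly one equilibrium for each finite $T$.

**Step 3: convergence.** For $h>0$, the difference $v=P(\tau+h)-P(\tau)$ solves
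$$v_\tau+rv+c\,\partial_\zeta(\zeta v)=2\partial_\zeta(\bar\Lambda^0v),$$
where $\bar\Lambda^0$ is the average of the matrices at the two times. By Step 2 and (4.6),
$$\frac d{d\tau}[v]^2\le-\frac{\varphi_+}5[v]^2\qquad(\tau\ge\varphi_+).$$
Hence $P(\tau)$ converges exponentially in $[\,\cdot\,]$. Interpolation with the uniform bound on $\sum(j+1)^5|P_j|^2$ gives exponential convergence in $C^1(\overline{\mathbb D})$. The limit solves (3.1) and is positive on $[0,1]$. For $r>0$, Lemma 3.1 shows that it is an equilibrium. ∎

## 5. Advertising Strategies Under a Long Horizon

By Proposition 3.3, patient firms with an infinite horizon can approach any interior division of profits. Finite horizons give a definite prediction.

> **Question 1:** Which of Case's solutions describes the play of nearly equal firms when the horizon is long?

**Theorem 5.1.** *Let $r=c=0$ and $|\kappa_2/\kappa_1-1|\le\delta$. Let $\chi_*=0.1559\ldots$ be the unique root in $(0,\frac12)$ of*
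$$\chi^4-30\chi^3+48\chi^2-26\chi+3=0.\tag{5.1}$$
*Then $V_k/\tau\to g_k$ as $\tau\to\infty$, and the limit in Theorem 4.2 is the positive solution of (3.7), where*
$$\frac{(1-g_1)(1-g_2)}{g_1g_2}=\Big(\frac{1+\chi_*}{1-\chi_*}\Big)^2,\qquad\frac{g_1(1-g_2)^3}{g_2(1-g_1)^3}=\Big(\frac{\kappa_1}{\kappa_2}\Big)^2.\tag{5.2}$$

The constants are fixed by regularity at a complex market share. The mechanism resembles the selection of a transonic flow at its sonic point [2].

*Proof.* The limit satisfies (3.7) for some constants, and (2.3) gives $V_k/\tau\to g_k$. We have $g_1=H_1|_{x=0}>0$ and $g_2=-H_2|_{x=1}>0$. At a zero of $f$ we have $H_1<0<H_2$, so $g_1+g_2<1$.

Put $\xi_1=g_1/(1-g_1)$ and $\xi_2=(1-g_2)/g_2$, so that $\xi_1<\xi_2$. Define $\chi\in(0,1)$ and an automorphism $\zeta\mapsto s$ of $\mathbb D$ by
$$\frac{1+\chi}{1-\chi}=\sqrt{\frac{\xi_2}{\xi_1}},\qquad\frac xy=\sqrt{\xi_1\xi_2}\,\frac{1+s}{1-s}.$$
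Then (3.7) gives
$$\Phi:=\frac{F_1}{F_2}=-K\,\frac{(1-s)^2(\chi+s)}{(1+s)^2(\chi-s)},\qquad K=\frac{\kappa_1}{\kappa_2}\sqrt{\frac{g_2(1-g_1)^3}{g_1(1-g_2)^3}} .$$

The limit $P$ is holomorphic in $\mathbb D$. By (3.3), $\Phi^2+\Phi+1$ is therefore the square of a meromorphic function there. So every solution in $\mathbb D$ of $\Phi=\varpi$, where $\varpi=e^{2\pi i/3}$, is a critical point of $\Phi$.

Such a solution exists. Indeed, $\Phi=\varpi$ is a cubic equation in $s$, and the product of its roots has modulus $\chi|K+\varpi|/|K-\varpi|<1$.

At this point, $\Phi'/\Phi=0$ gives
$$s^2=-\frac{\chi(1-2\chi)}{2-\chi}.$$
Since $\varpi$ is not real, neither is $s$. Hence $s$ is purely imaginary and $\chi<\frac12$. On the imaginary axis $|\Phi|=K$, so $K=1$. This is the second equation of (5.2).

With $K=1$ and $s=i\eta$, the numerator of $\Phi^2+\Phi+1$ is $\mathcal C(\eta)\,\mathcal C(-\eta)$, where
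$$\mathcal C(\eta)=\sqrt3\,\eta^3+(2-\chi)\eta^2-\sqrt3(1-2\chi)\eta+\chi .$$
The odd part of $\mathcal C$ has only real zeros, and the even part has none. So the two factors have no common root, and $\mathcal C$ must have a multiple root. Its discriminant is $16$ times the left side of (5.1). That quartic is strictly decreasing on $[0,\frac12]$, so $\chi=\chi_*$. ∎

> **Question 2:** Do equal firms that react to market share advertise more than firms that commit in advance?

Let $\kappa_1=\kappa_2=1$ and $x(0)=\frac12$. The symmetric solution of the open-loop optimality conditions has $x\equiv\frac12$ and $\alpha_k=\psi/2$, where
$$\psi_\tau=1-(r+c)\psi-\psi^2,\qquad\psi(0)=0.\tag{5.3}$$

**Proposition 5.2.** *Firms of equal strength that start from equal shares advertise strictly less in the equilibrium than in this open-loop solution, at every date before $T$ and for all $r,c\ge0$. If $r=c=0$, the fraction of gross profit spent on advertising tends, as $\tau\to\infty$, to $\chi_*$ in the equilibrium and to $\frac14$ in the open-loop solution.*

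*Proof.* In the equilibrium, $x\equiv\frac12$ and $\alpha_k=\varphi/2$. Comparison of (4.2) with (5.3) gives $\varphi<\psi$ for $\tau>0$. The spending fractions are $\varphi^2/4$ and $\psi^2/4$.

If $r=c=0$, then $\psi=\tanh\tau$. By symmetry and Theorem 5.1, $g_1=g_2=(1-\chi_*)/2$. Evaluating (3.7) at $x=\frac12$ gives $\varphi^2/4\to\chi_*$. ∎

**Remark 5.3.** In the saturated symmetric case with $r=c=0$, the closed-loop strategies of [9, Theorem 2.3] are $\alpha_1=\psi y$ and $\alpha_2=\psi x$. They do not form a Nash equilibrium, even from $x(0)=\frac12$. Against $\alpha_2=\psi x$, the costate $\mu$ of firm 1 along $x\equiv\frac12$ solves $\mu_\tau=1-\frac32\psi\mu$. The maximum principle requires $\mu=\psi$, which contradicts (5.3). The argument in [9] treats certain terms involving the state as unaffected by a deviation.

## 6. Summary

Markov perfect equilibria of the Lanchester duopoly were studied in Lipschitz strategies, with the original dynamics and with no restriction on the overall intensity of advertising. The conclusions are as follows.

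- Without decay, stationary equilibria exist for all strengths and all positive discount rates. They always form a two-parameter continuum, so any numerical method that returns a single one is making a selection.
- A finite horizon admits at most one equilibrium. For equal or nearly equal firms, it exists for every horizon, discount rate and common decay rate.
- For such firms, without discounting or decay, long horizons select the member of Case's family given by (5.1) and (5.2).

Several questions are left open.

- The constant $\delta$ has not been computed, and existence on long finite horizons is not proved for strongly unequal firms.
- With positive decay, infinite-horizon existence is proved only for nearly equal firms.
- The results concern a one-dimensional state. They do not cover three or more firms. When uncommitted consumers are present, they do not cover targeted advertising or the maximization of a firm's own share.
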